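\documentclass[12pt]{article}

\usepackage{amsthm}
\usepackage[a4paper, includefoot, left=3cm, right=1.5cm, top=2cm, bottom=2cm]{geometry}
\usepackage[intlimits]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks[4]

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\tp}{^{\rm T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
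\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bl}{\mathbf{l}}

\begin{document}

\title{Separation of an arbitrary signal from a generic harmonic in Singular Spectrum Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ivanova and Nekrutkin showed that Singular Spectrum Analysis (SSA) separates a discretized exponential from a weak sinusoid with uniformly vanishing errors, but fails at the last terms of the signal $a^n$. We find the quantity responsible for this difference for an arbitrary real signal. It is a regularized verticality coefficient $\nu$. The window is proportional to the series length $N$, and the amplitude, frequency and phase of the sinusoid are drawn uniformly from fixed intervals.

It is proved that if $\nu\ln^3N\to0$, then two eigentriples reconstruct the sinusoid, the others reconstruct the signal, and the maximal error tends to zero in probability. No assumption on the rank or on spectral gaps is needed. For a somewhat stronger error norm there is a converse: the error decays as a power of $N$, outside an event of polynomially small probability, exactly when $\nu$ does. If the signal has a bounded number of singular values at the noise level, then $\nu\to0$ is necessary and sufficient for separation.

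As an application we locate the border between the two regimes. Trends $f(n/N)$ with $f$ analytic and bounded by $e^T$ in the disc $|t-1/2|<1$ are separated if $T=o(\sqrt N/\ln^{3/2}N)$, and the trend $e^{Tn/N}/(1+n/N)$, $T\ge0$, is separated if and only if $T=o(\sqrt N)$.
\end{abstract}

\section{Introduction}

We begin with the construction, in the notation of \cite{IN17,Nekrutkin10}. A real ``signal'' $\mathrm F_N=(x_0,\ldots,x_{N-1})$ and a window length $L$ determine the $L\times K$ trajectory matrix $\bH=(x_{i+j})$, where $0\le i<L$, $0\le j<K$ and $L+K=N+1$. We observe the series
\begin{gather*}
x_n+\delta\cos(\xi n+\varphi),\quad n=0,\ldots,N-1,
\end{gather*}
whose trajectory matrix is $\bH(\delta)=\bH+\delta\bE$. Unless $\sin\xi$ is very small, $\bE$ has two positive singular values, both close to $\tau=\sqrt{LK}/2$.

Accordingly, SSA attributes two terms (``eigentriples'') of a singular value decomposition of $\bH(\delta)$ to the harmonic and all other terms to the signal, see \cite{GNZh01}. If $\widehat\bE$ is the sum of the chosen pair, then the error matrix and the reconstruction errors are
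\begin{gather*}
\Delta=\big(\bH(\delta)-\widehat\bE\big)-\bH=\delta\bE-\widehat\bE,\qquad r_j=(\mathcal S\Delta)_j,\quad 0\le j<N.
\end{gather*}
Here $(\mathcal S\Delta)_j$ is the average of the $j$th anti-diagonal of $\Delta$. If the signal has finite rank and dominates the noise, the natural choice of the pair gives the matrix $\Delta_\delta(\bH)$ of \cite{IN17}.

Ivanova and Nekrutkin \cite{IN17} discovered that two similar signals behave in opposite ways. For $x_n=a^{Tn/N}$ with fixed $a>1$ and $T$, and for small $\delta$, all errors are $O(1/N)$. For $x_n=a^n$ the signal subspace is recovered with exponential accuracy, and yet the last errors do not tend to zero. So neither the strength of the signal nor the proximity of subspaces decides the matter. This raises the question of which signals SSA separates from a harmonic.

The uniform results known to us concern particular signals. They rest on the perturbation expansions of \cite{Nekrutkin10}, which need the noise to be small compared with the least positive singular value of $\bH$. The linear signal is treated in this way in \cite{ZN22}; see also \cite{Nekrutkin23,Nekrutkin24} for forecasting and robustness. The pairs of series that are exactly separable are listed in \cite{Usevich10}, and they are exceptional. Wider classes of signals are covered in \cite{AAS20,Iosevich26}, but for modified algorithms and for mean square errors, which do not detect the effect found in \cite{IN17}.

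Here the signal is arbitrary and may depend on $N$. Some harmonics must then be excluded, since the signal can contain the frequency $\xi$ or have the singular value $\delta\tau$. We therefore take a \emph{generic harmonic}: the point $(\delta,\xi,\varphi)$ has the uniform distribution $\mathrm P$ on $[1,2]\times[0,2\pi)^2$. Amplitudes from $[A,2A]$ are reduced to this case by scaling. A sequence of signals is called \emph{separated} if the pair of eigentriples can be chosen so that both $\max_j|r_j|$ and $\|\Delta\|/N$ tend to zero in probability. Here $\|\cdot\|$ is the spectral norm, and the second requirement says that the pair does correspond to the harmonic.

The answer is expressed through one number. Let $\nu^2=\nu^2(\mathrm F_N)$ be the largest of the four first and last diagonal entries of the matrices
\begin{gather}
\label{eq:nu}
\bH\bH\tp\big(\bH\bH\tp+\tau^2\bI\big)^{-1}\quad\text{and}\quad \bH\tp\bH\big(\bH\tp\bH+\tau^2\bI\big)^{-1}.
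\end{gather}
If $\tau$ is sent to zero, the last diagonal entry of the first matrix becomes the verticality coefficient of SSA forecasting \cite{GNZh01}. In regression such entries are known as ridge leverage scores \cite{AM15}. By Lemma \ref{lem:var}, $\nu$ is small exactly when the signal can be predicted forwards and backwards, with root mean square error $o(\sqrt N)$, by linear recurrent formulas whose coefficient vectors have small Euclidean norm. We also use
\begin{gather*}
\kappa=\int_0^1\nu^2(\mathrm F_N/t)\,dt .
\end{gather*}
The integrand lies between $\nu^2$ and $\min(1,\nu^2/t^2)$, so $\nu^2\le\kappa\le2\nu$.

For quantitative statements let $\|\Delta\|_*$ be the largest of the numbers $|r_j|$, $\|\Delta\|/N$ and $\|b\|/\sqrt N$, where $b$ runs over the first and last rows and columns of $\Delta$. It does not exceed the largest modulus $\|\Delta\|_{\max}$ of an entry. Let $\mathcal E$ be the minimum of $\|\Delta\|_*$ over all pairs of eigentriples.

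Section \ref{sect:res} contains algebraic preliminaries. The main result, Theorem \ref{th:upper} of Section~\ref{sect:arb}, states that for every signal
\begin{gather*}
\mathrm P(\mathcal E>\varepsilon)\le C\,\frac{\kappa\ln^3N+N^{-1}}{\varepsilon},\qquad 0<\varepsilon\le1 .
\end{gather*}
The matrix $\bH$ may have full rank and any condition number. The bound is useful even when, say, $N^{0.9}$ singular values of the signal surround those of the noise, so that no perturbation series converges. Theorem \ref{th:conv} gives a converse, again for every signal: if $\mathrm P(\mathcal E>\varepsilon)\le\varepsilon$ with $N^{-1/2}\le\varepsilon\le1/\ln N$, then $\nu\le C\varepsilon^{1/63}$.

In Section \ref{sect:few} we assume that the number of singular values of $\bH$ in $[\tau/2,3\tau]$ is bounded. Then the logarithms disappear. By Theorem \ref{th:crit}, the signal is separated if and only if $\nu\to0$. Without this assumption a logarithmic gap remains between our sufficient and necessary conditions, and the necessary one refers to the norm $\|\cdot\|_*$.

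Section \ref{sect:incr} returns to increasing signals. Every series with root mean square $O(N^{1/2-\gamma})$, $\gamma>0$, is separated, and so is every series that becomes such after a fixed number of ordinary or seasonal differences. The two schemes of \cite{IN17} are joined by letting $T$ grow with $N$. The pure exponential $e^{Tn/N}$ is separated up to $T=o(N)$, but this is misleading: for general analytic trends the critical size is $\exp(N^{1/2+o(1)})$, see Theorem \ref{th:growth}.

The proofs combine the Gohberg--Semencul identity for Toeplitz matrices \cite{GS72,HR84} with averaging over the coupling constant, an idea from the theory of rank one perturbations and localization \cite{SW86}. The main new step is Proposition \ref{prop:scales}. It transports a resolvent estimate from short damped harmonics to the undamped one by doubling their length.

Throughout, $\min(L,K)\ge\max(2,\alpha N)$ with a fixed $\alpha>0$. Unless stated otherwise, the positive constants $C$, $c$ and those in $O(\cdot)$ depend on $\alpha$ only. For vectors and matrices $O(\cdot)$ refers to the Euclidean and spectral norms. The Frobenius norm is $\|\cdot\|_F$, and $\mes$ is the Lebesgue measure.

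\section{The resolvent of the trajectory matrix}
\label{sect:res}

\subsection{The symmetric form of the problem}

For an $L\times K$ matrix $\bY$ let $\widetilde\bY$ be $\bY$ with its columns in reverse order. Put
\begin{gather*}
[\bY]=\frac1\tau\begin{pmatrix}\mathbf 0&\widetilde\bY\\ \widetilde\bY\tp&\mathbf 0\end{pmatrix},\qquad \bX=[\bH],\qquad \bU=[\bE].
\end{gather*}
These matrices act in $\mathbb V=\mathbb C^L\oplus\mathbb C^K$. The indices form two \emph{blocks}, each numbered from zero. The first and last indices of the blocks are the four \emph{ends}. Thus $\nu^2$ is the maximum over the ends of
\begin{gather*}
\ell_i=\big(\bX^2(\bI+\bX^2)^{-1}\big)_{ii}.
\end{gather*}

An eigentriple $(\sigma,u,v)$ of $\bH(\delta)$ gives the unit eigenvector $(u\oplus\widetilde v)/\sqrt2$ of $\bX+\delta\bU$ with the eigenvalue $\sigma/\tau$. Conversely, two real orthonormal eigenvectors $\psi_1,\psi_2$ with positive eigenvalues $\lambda_1,\lambda_2$ give a pair of eigentriples.

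Write $z=e^{\ii\xi}$, $g^{(1)}=(z^i)_{i<L}\oplus0$, $g^{(2)}=0\oplus(z^j)_{j<K}$ and
\begin{gather*}
w_\pm=\frac1{\sqrt2}\Big(\frac{e^{\ii\varphi}}{\sqrt L}\,g^{(1)}\pm\frac{\bar z^{K-1}}{\sqrt K}\,g^{(2)}\Big),\qquad \bU_\pm=2\re\big(w_\pm w_\pm^*\big).
\end{gather*}
Then $\bU=\bU_+-\bU_-$, and the upper right block of $\bU_+$ is $\widetilde\bE/2\tau$. Hence
\begin{gather}
\label{eq:Delta}
\widetilde\Delta\ \text{ is the upper right block of }\ 2\tau\big(\delta\bU_+-\lambda_1\psi_1\psi_1\tp-\lambda_2\psi_2\psi_2\tp\big).
\end{gather}

\begin{lemma}
\label{lem:noise}
Suppose that
\begin{gather}
\label{eq:sin}
0<\varepsilon\le c\quad\text{and}\quad N|\sin\xi|\ge1/\varepsilon .
\end{gather}
1) The range $\mathbb W$ of $\bU$ has the basis $g^{(1)},g^{(2)},\bar g^{(1)},\bar g^{(2)}$. The coefficients of $g\in\mathbb W$ in this basis are $O(N^{-1/2}\|g\|)$.

\noindent
2) The space $\mathbb W$ is the orthogonal sum of two invariant planes $\mathbb W_\pm$ on which $\bU=\pm\bI+O(\varepsilon)$. The matrix $\bU_+$ differs by $O(\varepsilon)$ from the orthogonal projector on $\mathbb W_+$.
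\end{lemma}
\begin{proof}
Since $|\sum_{i<M}z^{2i}|\le1/|\sin\xi|$, the Gram matrix of $w_+,\bar w_+,w_-,\bar w_-$ is $\bI+O(\varepsilon)$. Both assertions now follow from $\bU=\bU_+-\bU_-$.
\end{proof}

For $\lambda\ne0$ outside the spectrum of $\bX$ put
\begin{gather*}
\bG=\bG(\lambda)=(\bI-\bX/\lambda)^{-1},\qquad \bR=\bR(\lambda)=\bG-\bI=\bX(\lambda\bI-\bX)^{-1}.
\end{gather*}
For such $\lambda$,
\begin{gather}
\label{eq:eig}
(\bX+\delta\bU)\psi=\lambda\psi\quad\text{implies}\quad \psi=g+\bR(\lambda)g\ \text{ with }\ g=(\delta/\lambda)\,\bU\psi\in\mathbb W .
\end{gather}
Note also that $\bG(\ii)=(\bI-\ii\bX)(\bI+\bX^2)^{-1}$. Odd functions of $\bX$ have zero diagonal blocks, and even functions have zero off-diagonal blocks. So the off-diagonal blocks of $\bG(\ii)$ are purely imaginary, and
\begin{gather}
\label{eq:ati}
\bG(\ii)_{ii}=1-\ell_i,\qquad \big(\bR(\ii)^*\bR(\ii)\big)_{ii}=\ell_i .
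\end{gather}

\subsection{Shift identities}

We regard an element of $\mathbb V$ as a pair of sequences on $\mathbb Z$ that vanish outside the blocks, and extend $\bG$ and $\bR$ by zeros. Let $\bZ$ shift both sequences, $(\bZ v)_i=v_{i-1}$. A vector $g\in\mathbb V$ is \emph{geometric with ratio} $\mu$ if $g_{i+1}=\mu g_i$ inside each block.

Let the two columns of $\ff$ be the coordinate vectors of the first indices of the blocks, and define $\bl$ in the same way by the last indices. Put $\bA=\ff\tp\bG\ff$ and $\bB=\bl\tp\bG\bl$. These $2\times2$ matrices are rational in $\lambda$ and tend to $\bI$ at infinity, so they are invertible for all but finitely many $\lambda$. Finally, put
\begin{gather*}
\mathbf\Gamma=(\bG\ff,\ \bZ\bG\bl),\qquad \bJ=\begin{pmatrix}\bA^{-1}&\mathbf 0\\ \mathbf 0&-\bB^{-1}\end{pmatrix},\qquad
\partial g=\begin{pmatrix}\ff\tp\bG g\\ \mu\,\bl\tp\bG g\end{pmatrix}\in\mathbb C^4,
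\end{gather*}
where $g$ is geometric with ratio $\mu$. The superscript $0$ marks the same objects for the zero signal. The next lemma is a block form of the Gohberg--Semencul and Christoffel--Darboux formulas, cf.\ \cite{GS72,HR84}.

\begin{lemma}
\label{lem:GS}
If $\bA$ and $\bB$ are invertible, then
\begin{gather}
\label{eq:GS}
\bG-\bZ\bG\bZ\tp=\mathbf\Gamma\bJ\mathbf\Gamma\tp .
\end{gather}
If moreover $\lambda$ is real and $g,h$ are geometric with ratios $\mu,\mu'$, then
\begin{gather}
\label{eq:CD1}
(\bI-\mu\bZ)\bG g=\mathbf\Gamma\bJ\,\partial g,\\
\label{eq:CD2}
(1-\mu\bar\mu')\,h^*\bG g=(\partial h)^*\bJ\,\partial g .
\end{gather}
\end{lemma}
\begin{proof}
Put $\bG'=\bG-\bG\ff\bA^{-1}\ff\tp\bG$ and $\bG''=\bG-\bG\bl\bB^{-1}\bl\tp\bG$. By the Schur complement formula, $\bG'$ is obtained by deleting the two first indices from $\bI-\bX/\lambda$, inverting, and padding with zeros. The same holds for $\bG''$ and the two last indices. All four blocks of $\bI-\bX/\lambda$ are Toeplitz, so both deletions leave the same matrix. Thus $\bG'=\bZ\bG''\bZ\tp$, which is \eqref{eq:GS}.

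The vectors $\bZ\tp g$ and $\mu g$ agree at all indices on which $\bG''$ acts. Therefore $\bG'g=\mu\bZ\bG''g$ and $h^*\bG'g=\mu\bar\mu'h^*\bG''g$. These are \eqref{eq:CD1} and \eqref{eq:CD2}.
\end{proof}

The first consequence is that the four ends control the whole diagonal. Let $\mathbf\Theta$ be the nonnegative square root of the matrix $\min(|\bX|,1)$.

\begin{lemma}
\label{lem:max}
For every index $i$ we have $\ell_i\le16\nu^2$ and $(\mathbf\Theta^2)_{ii}\le21\kappa$.
\end{lemma}
\begin{proof}
For the first inequality we may assume $\nu\le1/4$. Take $\lambda=\ii$. By \eqref{eq:ati}, $\|\bR\ff\|_F^2$ and $\|\bR\bl\|_F^2$ are at most $2\nu^2$, so $\|\bA^{-1}\|\le2$ and $\|\bB^{-1}\|\le2$. Let $i-1$ and $i$ belong to one block. Then the $i$th row of $\mathbf\Gamma$ equals that of $(\bR\ff,\bZ\bR\bl)$, and the entry $(i,i)$ on the left of \eqref{eq:GS} is $\ell_{i-1}-\ell_i$. Hence $\sum_i|\ell_i-\ell_{i-1}|\le8\nu^2$ and $\ell_i\le9\nu^2$.

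To get the second inequality, apply the first to $\mathrm F_N/t$ and use the estimate $\min(|s|,1)\le\frac4\pi\int_0^1s^2(s^2+t^2)^{-1}dt$.
\end{proof}

\section{Reconstruction errors for an arbitrary signal}
\label{sect:arb}

In view of \eqref{eq:eig}, we want to show that $\bR(\lambda)$ nearly annihilates a typical harmonic. The norm of $\bR(\lambda)$ is of no help, since it can be large for all relevant $\lambda$.

\subsection{The action of the resolvent on a harmonic}

We use the classical inequality of Boole and Loomis.

\begin{theorem}{\rm(\cite{Loomis46})}
\label{th:Loomis}
There is an absolute constant $C$ such that for finitely many real $s_k,c_k$ and $y>0$
\begin{gather*}
\mes\Big\{\lambda\in\mathbb R:\ \Big|\sum_k\frac{c_k}{\lambda-s_k}\Big|>y\Big\}\le\frac Cy\sum_k|c_k| .
\end{gather*}
\end{theorem}

The same inequality, with another absolute constant, holds for vectors $c_k$ of a Euclidean space. Indeed, let $\gamma$ be a standard Gaussian vector. For any $v$ we have $|\langle\gamma,v\rangle|\ge\|v\|$ with probability at least $0.3$, while the mean of $|\langle\gamma,c_k\rangle|$ is at most $\|c_k\|$. It remains to apply the scalar inequality to $\langle\gamma,c_k\rangle$ and average over $\gamma$.

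Put $\Pi=[1/2,3]\times[0,2\pi)$. A vector depending on $\xi$ is \emph{modulated} if it is supported by one block and either it or its conjugate has the coordinates $\zeta(\xi)c_jz^j$, where $|\zeta(\xi)|=1$ and the $c_j$ do not depend on $\xi$. Coordinate vectors are modulated.

\begin{lemma}
\label{lem:weak}
If the vector $g$ and all rows of the matrix $\bY$ are modulated, then for $y>0$
\begin{gather*}
\mes\big\{(\lambda,\xi)\in\Pi:\ \|\bY\bR(\lambda)g\|>y\big\}\le C\kappa\,\|\bY\|_F\|g\|/y .
\end{gather*}
\end{lemma}
\begin{proof}
Fix $\xi$. Let $v_k$ be an orthonormal eigenbasis of $\bX$ with eigenvalues $s_k$, and let $c_k=\bY v_kv_k^*g$. Then
\begin{gather*}
\bY\bR(\lambda)g=\sum_k\frac{s_kc_k}{\lambda-s_k},\qquad \Sigma\stackrel{\rm def}=\sum_k\min(|s_k|,1)\|c_k\|\le\|\bY\mathbf\Theta\|_F\|\mathbf\Theta g\| .
\end{gather*}
For $\lambda\in[1/2,3]$ the terms with $|s_k|>6$ contribute at most $2\Sigma$. We apply Theorem \ref{th:Loomis} to the other terms. For $y>4\Sigma$ it shows that the set of $\lambda$ in question has measure at most $C\Sigma/y$. For $y\le4\Sigma$ this bound is trivial.

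If $v$ is modulated, the mean of $\|\mathbf\Theta v\|^2$ over $\xi$ equals $\sum_j|v_j|^2(\mathbf\Theta^2)_{jj}$. By Lemma \ref{lem:max} it is at most $21\kappa\|v\|^2$. Integration over $\xi$ and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

A \emph{border segment} consists of the first $p$ or the last $p$ indices of a block, $p\ge1$. Let $\|v\|_\circ$ be the largest root mean square of the coordinates of $v$ over a border segment. Then $\|v\|/\sqrt{N+1}\le\|v\|_\circ\le\|v\|_{\max}$ for $v\in\mathbb V$. Up to the factor $\sqrt2$, it suffices to consider the $O(\ln N)$ \emph{dyadic} segments, for which $p$ is a power of two or the length of the block. Put
\begin{gather}
\label{eq:chi}
\chi(\lambda,\xi)=\max\big(\|\bR(\lambda)g^{(1)}\|_\circ,\ \|\bR(\lambda)g^{(2)}\|_\circ\big),
\end{gather}
with $\chi=\infty$ on the spectrum of $\bX$. A direct use of Lemma \ref{lem:weak} loses a factor $\|g^{(1)}\|\asymp\sqrt N$ in the estimate of $\chi$. The shift identities reduce the loss to a power of the logarithm.

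\begin{proposition}
\label{prop:scales}
If $0<\varepsilon\le1$, then $\mes\{(\lambda,\xi)\in\Pi:\chi(\lambda,\xi)>\varepsilon\}\le C\kappa\,\varepsilon^{-1}\ln^3N$.
\end{proposition}
\begin{proof}
We omit the finitely many $\lambda$ for which Lemma \ref{lem:GS} does not apply. Let $2^n\le N<2^{n+1}$. Put $\rho_k=\exp(-2^{-k})$ for $0\le k\le n$ and $\rho_{n+1}=1$. For each block, of length $M\in\{L,K\}$, take the two geometric vectors
\begin{gather*}
\big((\rho_kz)^i\big)_{i<M}\quad\text{and}\quad\big((z/\rho_k)^{i-M}\big)_{i<M}
\end{gather*}
supported by this block. Let $\bW_k$ have these four vectors as columns. They are modulated, their squared norms are $O(2^k)$, and their ratios are $z+O(2^{-k})$. The vectors $g^{(1)},g^{(2)}$ are columns of $\bW_{n+1}$. We write $\mu_g$ for the ratio of a column $g$.

Let $\bD_k$ be the $4\times4$ matrix with the columns $\partial g$, where $g$ runs over the columns of $\bW_k$. Up to a permutation, $\bD_k^0$ is the direct sum over $M=L,K$ of the matrices
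\begin{gather*}
\begin{pmatrix}1&(\rho_k\bar z)^M\\(\rho_kz)^M&1\end{pmatrix}.
\end{gather*}
So $\|\bD_k^0\|\le2$ for all $k$. For $k\le n$ we have $\rho_k^M\le e^{-\alpha}$ and hence $\|(\bD_k^0)^{-1}\|\le C$.

On finitely supported sequences the operator $\bI-\mu\bZ$ has the left inverse
\begin{gather*}
\bQ_\mu=\sum_{p\ge0}\mu^p\bZ^p\ \text{ if }|\mu|\le1,\qquad \bQ_\mu=-\sum_{p\ge1}\mu^{-p}\bZ^{-p}\ \text{ if }|\mu|>1 .
\end{gather*}
The entries of $\bQ_\mu$ are bounded by one. For $0\le k\le n$ define
\begin{gather*}
a_k=2^{-k}\max|h^*\bR g|,\qquad b_k=2^{-k}\max\|\bQ_{\mu_g}\bZ\bR h\|_\circ,
\end{gather*}
where $h$ runs over the columns of $\bW_k$ and $g$ over those of $\bW_k$ and $\bW_{k+1}$. For a matrix, let $\|\cdot\|_\circ$ denote the maximum over its columns. Put
\begin{gather*}
S=\|\bR\bW_0\|_\circ+\sum_{k=0}^n(a_k+b_k).
\end{gather*}

\emph{The size of $S$.} The rows of $\bQ_{\mu_g}\bZ$, restricted to $\mathbb V$, are modulated and have squared norms $O(2^k)$. (For $|\mu_g|=1$ this follows from $N<2^{n+1}$.) The root mean square of $2^{-k}\bQ_{\mu_g}\bZ\bR h$ over a segment of length $p$ equals $\|\bY\bR h\|$, where $\bY$ consists of $p$ such rows multiplied by $2^{-k}p^{-1/2}$. Thus $\|\bY\|_F\|h\|\le C$. The numbers entering $a_k$ and $\|\bR\bW_0\|_\circ$ have the same form. Using dyadic segments only, we see that $S$ is at most $C\ln N$ times the maximum of $O(\ln^2N)$ such numbers. By Lemma~\ref{lem:weak},
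\begin{gather*}
\mes\{(\lambda,\xi)\in\Pi:S>y\}\le C\kappa\,y^{-1}\ln^3N .
\end{gather*}
It is therefore enough to prove that $S\le c$ implies $\chi\le CS$.

\emph{Transition matrices.} Let $S\le c$, $k\le n$ and $k'\in\{k,k+1\}$. Subtract from \eqref{eq:CD2} the same identity for the zero signal. As $|1-\mu_g\bar\mu_h|\le C2^{-k}$, we obtain
\begin{gather*}
\bD_k^*\bJ\bD_{k'}=(\bD_k^0)^*\bJ^0\bD_{k'}^0+O(a_k).
\end{gather*}
For $k'=k$ the right-hand side has a bounded inverse. Hence $\bD_k$ is invertible, and
\begin{gather}
\label{eq:Ck}
\bC_k\stackrel{\rm def}=\bD_k^{-1}\bD_{k+1}=(\bD_k^*\bJ\bD_k)^{-1}\bD_k^*\bJ\bD_{k+1}=\bC_k^0+O(a_k).
\end{gather}
In particular $\|\bC_n\|\le C$, and $\bC_k=(\bD_k^0)^{-1}\big(\bI+O(a_k)\big)\bD_{k+1}^0$ for $k<n$. In a product of consecutive matrices the inner factors $\bD^0$ cancel, so
\begin{gather}
\label{eq:prod}
\|\bC_k\bC_{k+1}\cdots\bC_n\|\le Ce^{CS}\le C .
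\end{gather}

\emph{The recursion.} Let $g$ be a column of $\bW_{k+1}$. By \eqref{eq:Ck}, $\partial g=\sum_h\bC_k[h,g]\,\partial h$, the sum being over the columns of $\bW_k$. Then \eqref{eq:CD1} gives
\begin{gather*}
(\bI-\mu_g\bZ)\bG g=\sum_h\bC_k[h,g]\,(\bI-\mu_h\bZ)\bG h .
\end{gather*}
Subtract the same equality for the zero signal and apply $\bQ_{\mu_g}$. The result is
\begin{gather*}
\bR g=\sum_h\bC_k[h,g]\Big(\bR h+(\mu_g-\mu_h)\bQ_{\mu_g}\bZ\bR h\Big)+\sum_h(\bC_k-\bC_k^0)[h,g]\ \bQ_{\mu_g}(\bI-\mu_h\bZ)h .
\end{gather*}
The vector $(\bI-\mu_h\bZ)h$ has two nonzero coordinates, both bounded by one. So the coordinates of the last sum are $O(a_k)$. Since $|\mu_g-\mu_h|\le C2^{-k}$, we arrive at
\begin{gather*}
\|\bR\bW_{k+1}-\bR\bW_k\bC_k\|_\circ\le C(a_k+b_k).
\end{gather*}
Iterating this and using \eqref{eq:prod}, we get $\chi\le\|\bR\bW_{n+1}\|_\circ\le CS$.
\end{proof}

\subsection{The upper bound for the errors}

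Proposition \ref{prop:scales} concerns a typical $\lambda$, whereas \eqref{eq:eig} requires $\lambda$ to be an eigenvalue of the perturbed matrix. The next statement passes from typical $\lambda$ to typical $\delta$.

\begin{proposition}
\label{prop:aver}
Fix $\xi,\varphi$ and $\varepsilon$ satisfying \eqref{eq:sin}. Put $\Lambda=\{\lambda\in[1/2,3]:\chi(\lambda,\xi)\le\varepsilon\}$ and $\Lambda'=[1/2,3]\setminus\Lambda$. For all $\delta\in[1,2]$ outside a set of measure at most $8\mes\Lambda'$, the matrix $\bX+\delta\bU$ has exactly two eigenvalues in $\Lambda$, counting multiplicities, and the corresponding pair of eigentriples satisfies $\|\Delta\|_*\le C\varepsilon$.

If $\|\cdot\|_\circ$ in \eqref{eq:chi} is replaced by $\|\cdot\|_{\max}$, the same holds with $\|\Delta\|_{\max}\le C\varepsilon$.
\end{proposition}
\begin{proof}
We may assume $\Lambda\neq\emptyset$. The matrix $\bR(\lambda)$ is real, so Lemma \ref{lem:noise} yields
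\begin{gather}
\label{eq:RW}
\|\bR(\lambda)g\|_\circ\le C\varepsilon N^{-1/2}\|g\|,\quad \|\bR(\lambda)g\|\le C\varepsilon\|g\|\quad\text{for }\lambda\in\Lambda,\ g\in\mathbb W .
\end{gather}
Let $\psi$ be a unit eigenvector of $\bX+\delta\bU$ with eigenvalue $\lambda\in\Lambda$, and take $g$ from \eqref{eq:eig}. Then $\psi=g+O(\varepsilon)$ and $\bU g=(\lambda/\delta)g+O(\varepsilon)$. Since $\lambda/\delta>0$, it follows that $\lambda=\delta+O(\varepsilon)$ and that $\psi$ is within $O(\varepsilon)$ of the plane $\mathbb W_+$. Hence there are at most two eigenvalues in $\Lambda$.

Suppose there are two, with real orthonormal eigenvectors $\psi_k=g_k+\eta_k$, $\eta_k=\bR(\lambda_k)g_k$. The symmetric matrix $\delta\bU_+-\sum_k\lambda_kg_kg_k\tp$ has range in $\mathbb W$ and norm $O(\varepsilon)$, so its entries are $O(\varepsilon/N)$. Further, $\psi_k\psi_k\tp-g_kg_k\tp=\eta_k\psi_k\tp+g_k\eta_k\tp$. By \eqref{eq:Delta} and \eqref{eq:RW}, $\Delta$ is the sum of a matrix with entries $O(\varepsilon)$ and of four matrices $uv\tp$ with $\|u\|_\circ\|v\|_\circ\le C\varepsilon$.

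Now $\|uv\tp\|_*\le C\|u\|_\circ\|v\|_\circ$. This is clear for the spectral norm and for the first and last rows and columns. For the anti-diagonals it follows from the Cauchy--Schwarz inequality: either both the row and the column indices of an anti-diagonal form border segments, or it has at least $\alpha N$ entries. Thus $\|\Delta\|_*\le C\varepsilon$. The version with $\|\cdot\|_{\max}$ follows in the same way.

It remains to estimate the set $D$ of those $\delta\in[1,2]$ for which $\Lambda$ contains at most one eigenvalue. Fix $\lambda_0\in\Lambda$. For a unit vector $g\in\mathbb W_\pm$ put $\psi=\bG(\lambda_0)g=g+O(\varepsilon)$. Then $\bX\psi=\lambda_0\bR(\lambda_0)g=O(\varepsilon)$, and so $(\bX+\delta\bU)\psi=\pm\delta\psi+O(\varepsilon)$. Let $\bP$ be the spectral projector of $\bX+\delta\bU$ for $[1/2,3]$. We conclude that $\bP g=g+O(\varepsilon)$ for $g\in\mathbb W_+$ and $\bP g=O(\varepsilon)$ for $g\in\mathbb W_-$. Therefore $\operatorname{tr}(\bU\bP)=2+O(\varepsilon)$.

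By Rellich's theorem \cite[ch.~II]{Kato66}, the eigenvalues $\lambda_p(\delta)$ and orthonormal eigenvectors $\psi_p(\delta)$ of $\bX+\delta\bU$ can be chosen analytic in $\delta$, and $\lambda_p'=\psi_p^*\bU\psi_p\le1+C\varepsilon$. The sum of $\lambda_p'$ over the eigenvalues in $[1/2,3]$ is $\operatorname{tr}(\bU\bP)$. So for $\delta\in D$ the sum of $|\lambda_p'|$ over the eigenvalues in $\Lambda'$ is at least $1/2$. Integrating and changing variables, we obtain
\begin{gather*}
\frac12\mes D\le\int_{\Lambda'}\#\{(p,\delta):\lambda_p(\delta)=\lambda\}\,d\lambda\le4\mes\Lambda' .
\end{gather*}
In the last step we used that, for $\lambda$ outside the spectrum of $\bX$, the product $\prod_p(\lambda-\lambda_p(\delta))=\det(\lambda\bI-\bX-\delta\bU)$ is a nonzero polynomial in $\delta$ of degree at most four.
\end{proof}

\begin{theorem}
\label{th:upper}
For every real signal $\mathrm F_N$, a generic harmonic and $0<\varepsilon\le1$,
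\begin{gather*}
\mathrm P(\mathcal E>\varepsilon)\le C\,\frac{\kappa\ln^3N+N^{-1}}{\varepsilon}\,.
\end{gather*}
In particular, a sequence of signals is separated if $\kappa\ln^3N\to0$, and hence if $\nu\ln^3N\to0$.
\end{theorem}
\begin{proof}
Let $\varepsilon\le c$. Condition \eqref{eq:sin} fails with probability at most $C/(N\varepsilon)$. For the other $\xi$ we apply Proposition \ref{prop:aver} and integrate $\mes\Lambda'$ over $\xi$ by Proposition \ref{prop:scales}. This gives the stated bound for $\mathrm P(\mathcal E>C\varepsilon)$. It remains to rescale $\varepsilon$.
\end{proof}

\begin{remark}
The singular values of the pair found in the proof differ from all other singular values of $\bH(\delta)$. So $\widehat\bE$ does not depend on the choice of the decomposition, and the separation is strong in the sense of \cite{GNZh01}. The singular vectors of the pair are within $O(\varepsilon)$ of sinusoids with frequency $\xi$, which is how such pairs are recognized in practice.
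\end{remark}

\subsection{The converse inequality}

\begin{lemma}
\label{lem:pair}
Assume \eqref{eq:sin}, and let a pair of eigentriples satisfy $\|\Delta\|\le\varepsilon N$. Then, for $k=1,2$, $\lambda_k=\delta+O(\varepsilon)$ and $\bU\psi_k=\psi_k+O(\varepsilon)$. The vectors $g_k=(\delta/\lambda_k)\bU\psi_k\in\mathbb W$ are within $O(\varepsilon)$ of an orthonormal basis of $\mathbb W_+$, and $\psi_k-g_k=-[\Delta]\psi_k/\lambda_k$.
\end{lemma}
\begin{proof}
The $\psi_k$ are eigenvectors of $[\widehat\bE]=\delta\bU-[\Delta]$ for its two largest eigenvalues $\lambda_k$, and $[\Delta]=O(\varepsilon)$. The assertions follow from Weyl's inequality and Lemma \ref{lem:noise}.
\end{proof}

\begin{theorem}
\label{th:conv}
Let $\mathrm F_N$ be any real signal and let the harmonic be generic. If $\mathrm P(\mathcal E>\varepsilon)\le\varepsilon$ for some $\varepsilon\in[N^{-1/2},1/\ln N]$, then $\nu\le C\varepsilon^{1/63}$.
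\end{theorem}
\begin{proof}
We may assume $\varepsilon\le c$. Call $(\delta,\xi,\varphi)$ good if $\mathcal E\le\varepsilon$ and \eqref{eq:sin} holds. Let $\beta(\xi,\varphi)$ be the measure of those $\delta\in[1,2]$ which are not good. The mean of $\beta$ is at most $\varepsilon+C/(N\varepsilon)\le C\varepsilon$.

Fix $\xi$ satisfying \eqref{eq:sin} and $\varphi$. For each good $\delta$ choose a pair with $\|\Delta\|_*\le\varepsilon$. All conditions involved are semialgebraic, so the choice can be made piecewise smooth in $\delta$. By Lemma \ref{lem:pair}, $\lambda_k'(\delta)=\psi_k\tp\bU\psi_k=1+O(\varepsilon)$. Let $n(\lambda)$ count the pairs $(\delta,k)$ with good $\delta$ and $\lambda_k(\delta)=\lambda$. This function vanishes outside $[1-C\varepsilon,2+C\varepsilon]$, and its integral is at least $2-2\beta-C\varepsilon$.

Let $\psi,\psi'$ be the eigenvectors of two different pairs $(\delta,k)$, $(\delta',k')$ counted by $n(\lambda)$. If $\delta=\delta'$, they are orthogonal. Otherwise the eigenvalue equations give $(\delta-\delta')\psi\tp\bU\psi'=0$, so $\psi\tp\psi'=O(\varepsilon)$. All these vectors are within $O(\varepsilon)$ of $\mathbb W_+$, whence $n(\lambda)\le2$. Consequently $n(\lambda)=2$ on $[1,2]$ outside a set of measure $2\beta+C\varepsilon$.

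Fix an end $m$. The $m$th row of $[\Delta]$ has norm $O(\varepsilon N^{-1/2})$. Let $n(\lambda)=2$ and let $\lambda$ be outside the spectrum of $\bX$. By Lemma \ref{lem:pair} and \eqref{eq:eig},
\begin{gather}
\label{eq:end}
|(\bR(\lambda)g)_m|\le C\varepsilon N^{-1/2}\|g\|
\end{gather}
for two vectors $g\in\mathbb W$ that are within $O(\varepsilon)$ of an orthonormal basis of $\mathbb W_+$. The change of $\varphi$ to $\varphi+\pi$ interchanges $\mathbb W_+$ and $\mathbb W_-$. So \eqref{eq:end} holds for all $g\in\mathbb W$, outside a set of $\lambda\in[1,2]$ of measure $2\beta(\xi,\varphi)+2\beta(\xi,\varphi+\pi)+C\varepsilon$.

Consider the polynomial $p_\lambda(z)=\sum_i\bR(\lambda)_{mi}\,z^{|i-m|}$, where $i$ runs over the block of $m$. Take $g=g^{(1)}$ or $g^{(2)}$ in \eqref{eq:end} and average over $\xi$ and $\varphi$. We find that $|p_\lambda(e^{\ii\xi})|\le C\varepsilon$ outside a subset of $[1,2]\times[0,2\pi)$ of measure $C\varepsilon$. Hence there is a set $\Lambda_0\subset[1,2]$ with $\mes\Lambda_0\ge1/2$ such that every $\lambda\in\Lambda_0$ has two properties: the exceptional $\xi$ have measure at most $C\varepsilon$, and the distance from $\lambda$ to the spectrum of $\bX$ is at least $1/(8N+8)$. The second property gives $|p_\lambda|\le CN^2$ on the unit circle. By Jensen's inequality,
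\begin{gather*}
\ln|\bR(\lambda)_{mm}|=\ln|p_\lambda(0)|\le\ln(C\varepsilon)+C\varepsilon\ln(N^2/\varepsilon)\le\ln\varepsilon+C,\qquad\lambda\in\Lambda_0 .
\end{gather*}

The function $\bG(\lambda)_{mm}/\lambda=\big((\lambda\bI-\bX)^{-1}\big)_{mm}$ has negative imaginary part in the upper half-plane. Therefore the rational function
\begin{gather*}
\Psi(\lambda)=\frac1{\bG(\lambda)_{mm}/\lambda-\ii}-\frac1{1/\lambda-\ii}
\end{gather*}
is bounded there by $2$, and $|\Psi|\le|\bR_{mm}|\le C\varepsilon$ on $\Lambda_0$. The harmonic measure of $\Lambda_0$ at the point $\ii$ is at least $1/(10\pi)$. Since $\ln|\Psi|$ is subharmonic, $|\Psi(\ii)|\le C\varepsilon^{1/(10\pi)}$. On the other hand, $|\Psi(\ii)|\ge\ell_m/4$ by \eqref{eq:ati}. As $20\pi<63$, the theorem follows.
\end{proof}

Theorems \ref{th:upper} and \ref{th:conv} together give the following.

\begin{corollary}
For an arbitrary sequence of signals and a generic harmonic, the inequality $\mathrm P(\mathcal E>N^{-\gamma})\le N^{-\gamma}$ holds for some $\gamma>0$ and all large $N$ if and only if $\nu\le N^{-\gamma'}$ for some $\gamma'>0$ and all large $N$.
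\end{corollary}

\section{Reconstruction errors in the case of few singular values at the noise level}
\label{sect:few}

Under a mild restriction on the spectrum the criterion becomes exact. The restriction holds for all signals of bounded rank or bounded root mean square, and whenever the ratios of consecutive singular values stay away from one. In place of Proposition \ref{prop:scales} we use the Carleson--Hunt inequality.

\begin{theorem}{\rm(\cite{Carleson66,Hunt68})}
\label{th:CH}
There is an absolute constant $C$ such that for any finite sequence $v_0,v_1,\ldots$
\begin{gather*}
\int_0^{2\pi}\max_p\Big|\sum_{j\le p}v_je^{\ii j\xi}\Big|^2d\xi\le C\sum_j|v_j|^2 .
\end{gather*}
\end{theorem}

\begin{theorem}
\label{th:crit}
Consider a generic harmonic and a sequence of real signals for which the number of singular values of $\bH$ in $[\tau/2,3\tau]$ is bounded as $N\to\infty$. The following assertions are equivalent.
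\begin{enumerate}
\item $\nu\to0$.
\item The pair of eigentriples can be chosen so that $\|\Delta\|_{\max}\to0$ in probability.
\item The sequence is separated.
\item There are $\varepsilon_N\to0$ such that, with probability bounded away from zero for large $N$, some pair satisfies $\|\Delta\|\le\varepsilon_NN$ and $|r_0|+|r_{N-1}|\le\varepsilon_N$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof the constants may depend on the sequence. The implications $2\Rightarrow3\Rightarrow4$ are evident.

$1\Rightarrow2$. Put $\gamma=(\nu+1/N)^{1/2}$. Outside a set of measure $O(\gamma)$, a point $\lambda\in[1/2,3]$ is at distance at least $\gamma$ from every eigenvalue $s$ of $\bX$. Then $|s/(\lambda-s)|\le C\gamma^{-1}|s|(1+s^2)^{-1/2}$. So the columns of $\bR\ff$ and $\bR\bl$ have norms at most $C\nu/\gamma\le C\gamma$, and $\bJ=\bJ^0+O(\gamma)$.

Apply Theorem \ref{th:CH} to both blocks of these four real columns. Outside a set of $\xi$ of measure $O(\gamma)$, all their partial sums $\sum_{j\le p}v_jz^{\pm j}$ are at most $\gamma^{1/2}$ in modulus. For such $\xi$ and for $g=g^{(1)},g^{(2)}$ we have $\partial g=\partial^0g+O(\gamma^{1/2})$. Besides, $\mathbf\Gamma-\mathbf\Gamma^0=(\bR\ff,\bZ\bR\bl)$, so the entries of $\bQ_z(\mathbf\Gamma-\mathbf\Gamma^0)$ are at most $\gamma^{1/2}$. The entries of $\bQ_z\mathbf\Gamma^0$ are at most one. By \eqref{eq:CD1},
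\begin{gather*}
\bR g=\bQ_z(\mathbf\Gamma-\mathbf\Gamma^0)\bJ\,\partial g+\bQ_z\mathbf\Gamma^0\big(\bJ\,\partial g-\bJ^0\partial^0g\big),
\end{gather*}
and hence $\|\bR g\|_{\max}\le C\gamma^{1/2}$. Assertion 2 now follows from the second part of Proposition~\ref{prop:aver} with $\varepsilon=C\gamma^{1/2}$.

$4\Rightarrow1$. It is enough to find, in any subsequence, a further subsequence with $\nu\to0$. So we pass to subsequences freely. We may assume that $\varepsilon_N\ge N^{-1/2}$ and that the eigenvalues of $\bX$ lying in $[1/2,3]$ converge. Remove small neighbourhoods of their limits from $[1,2]$ and select one of the remaining intervals. We obtain a compact interval $I$ and an open interval $I'\supset I$, free of the spectrum of $\bX$, such that the event of assertion 4 together with $\delta\in I$ and $|\sin\xi|\ge c$ has probability at least $c$. The matrices $\bG(\lambda)$ are bounded uniformly in $N$ on compact subsets of the domain $\Omega=(\mathbb C\setminus\mathbb R)\cup I'$.

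Let $m_1$ be the first index of the first block and $m_2$ the last index of the second block. Then $r_0$ is the entry $(m_1,m_2)$ of the matrix in \eqref{eq:Delta}. For $a,b\in\{1,2\}$ put
\begin{gather*}
P_{ab}(\lambda,z)=\sum_{i\in\text{block }b}\bG(\lambda)_{m_ai}\,z^{|i-m_b|}.
\end{gather*}
By Parseval's identity these polynomials are bounded in $L^2(d\xi)$, locally uniformly in $\lambda\in\Omega$. By Cauchy's formula, so is the supremum of $|P_{ab}|+|dP_{ab}/d\lambda|$ over a small neighbourhood of $I$. After discarding a set of $\xi$ of small measure we may assume that this supremum is at most $C$ on our event. Then for $g\in\mathbb W$ the number $(\bG(\lambda)g)_{m_a}$ and its derivative in $\lambda$ are $O(N^{-1/2}\|g\|)$ for real $\lambda$ near $I$.

By \eqref{eq:eig} and Lemma \ref{lem:pair}, $\psi_k=\bG(\lambda_k)g_k$, $\lambda_k=\delta+o(1)$ and $\sum_k\lambda_kg_kg_k\tp=\delta\bU_++o(1)$. So, uniformly on the event,
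\begin{gather*}
r_0=2\tau\delta\,\big(\bU_+-\bG(\delta)\bU_+\bG(\delta)\big)_{m_1m_2}+o(1).
\end{gather*}
Since $\sqrt2\,(\bG w_+)_{m_a}=e^{\ii\varphi}L^{-1/2}P_{a1}+K^{-1/2}\overline{P_{a2}}$, this means that
\begin{gather}
\label{eq:r0}
r_0=\delta\re\big(e^{\ii\varphi}\Phi(\delta,z)\big)+\Phi_0(\delta,z)+o(1),\qquad \Phi=1-P_{11}P_{22}-P_{12}P_{21},
\end{gather}
where $\Phi_0$ does not depend on $\varphi$.

If a trigonometric polynomial of degree one is $o(1)$ on a set of measure at least $c$, then its coefficients are $o(1)$. By Fubini's theorem there are sets $I_N\subset I$ with $\mes I_N\ge c$ such that, for each $\delta\in I_N$, $\Phi(\delta,e^{\ii\xi})$ is uniformly $o(1)$ on a set of $\xi$ of measure at least $c$. The polynomials $\Phi(\delta,\cdot)$ are bounded in $L^1$ on the circle. So Jensen's inequality gives $\Phi(\delta,0)\to0$ uniformly on $I_N$.

The functions $\Phi(\lambda,0)=1-\bG_{m_1m_1}\bG_{m_2m_2}-\bG_{m_1m_2}^2$ form a normal family in $\Omega$. The limit of a convergent subsequence vanishes on the upper limit of the sets $I_N$, which has positive measure. Hence it vanishes identically. At $\lambda=\ii$ the entry $\bG_{m_1m_2}$ is purely imaginary, and by \eqref{eq:ati}
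\begin{gather*}
\Phi(\ii,0)\ge1-(1-\ell_{m_1})(1-\ell_{m_2})\ge\max(\ell_{m_1},\ell_{m_2}).
\end{gather*}
Thus $\ell_{m_1},\ell_{m_2}\to0$. Time reversal preserves the distribution of the harmonic, interchanges $r_0$ and $r_{N-1}$, and replaces $m_1,m_2$ by the other two ends. Therefore $\nu\to0$.
\end{proof}

\section{Reconstruction errors for increasing signals}
\label{sect:incr}

To apply the theorems we need estimates of $\nu$. They do not require any singular vectors.

\begin{lemma}
\label{lem:var}
For an index $m$ of the first block,
\begin{gather}
\label{eq:varup}
\frac{\ell_m}{1-\ell_m}=\min\big\{\|q\|^2-1+\tau^{-2}\|\bH\tp q\|^2:\ q\in\mathbb C^L,\ q_m=1\big\},\\
\label{eq:varlow}
\ell_m\ge\frac{|(\bH v)_m|^2}{\|\bH v\|^2+\tau^2\|v\|^2}\quad\text{for every nonzero }v\in\mathbb C^K .
\end{gather}
For the second block the same holds with $\bH\tp$ in place of $\bH$.
\end{lemma}
\begin{proof}
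For a positive definite $\bY$ we have $h^*\bY^{-1}h=\max_v|h^*v|^2/(v^*\bY v)$. Apply this to $1-\ell_m=\big((\bI+\tau^{-2}\bH\bH\tp)^{-1}\big)_{mm}$ and to $\ell_m=\big(\bH(\bH\tp\bH+\tau^2\bI)^{-1}\bH\tp\big)_{mm}$.
\end{proof}

When $m$ is an end, the coordinates of $\bH\tp q$ are the residuals of a linear recurrent formula, and $\|q\|^2-1$ is the sum of its squared coefficients. This is the interpretation of $\nu$ given in the Introduction.

\subsection{Signals of power growth and of finite rank}

\begin{proposition}
\label{prop:power}
Let $p(t)=\sum_jp_jt^j$ be a fixed real polynomial of degree $k\ge0$ with $p(0)=1$ and all roots on the unit circle, and let $0<\gamma\le1/2$. Suppose that the series $\sum_jp_jx_{n+j}$, $0\le n<N-k$, has root mean square at most $BN^{1/2-\gamma}$. Then $\nu\le C(\alpha,k,B)\,N^{-\gamma/(2k+1)}$, and the signal is separated from a generic harmonic.
\end{proposition}
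\begin{proof}
Write $p(t)=\prod_{l=1}^k(1-\zeta_lt)$. Let $q$ be the coefficient vector of the polynomial
\begin{gather*}
q(t)=\prod_{l=1}^k\Big(1-\frac1M\sum_{j=1}^M(\zeta_lt)^j\Big),\qquad M=\big\lceil N^{2\gamma/(2k+1)}\big\rceil .
\end{gather*}
Its degree is less than $\min(L,K)$ for large $N$. We have $q_0=1$ and $\|q\|^2-1\le4^k/M$. The quotient $q(t)/p(t)$ is a polynomial whose coefficients have sum of moduli at most $M^k$. Hence $\|\bH\tp q\|\le M^kBN^{1-\gamma}$, and \eqref{eq:varup} gives the required bound for $\ell_0$. The polynomial $p$ equals its reciprocal up to a sign, so the reversed series satisfies the same hypothesis. Together with transposition this covers all four ends. It remains to apply Theorem \ref{th:upper}.
\end{proof}

\begin{remark}
The proposition covers any series with root mean square $O(N^{1/2-\gamma})$, with or without an added polynomial trend. It also covers almost all paths of seasonal ARIMA processes. The hypothesis survives the addition of a bounded series. So if several harmonics with independent generic parameters are present, each of them is extracted by a pair of eigentriples.

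One cannot take $\gamma=0$. The signal $(0,\ldots,0,4\tau)$ has root mean square $O(\sqrt N)$, rank one and $\nu^2=16/17$. By Theorem \ref{th:crit} it is not separated.
\end{remark}

\begin{corollary}
Let $x_n=\sum_lP_l(n)\zeta_l^n$ be a fixed real series of finite rank, with distinct nonzero $\zeta_l$ and nonzero polynomials $P_l$. Its initial segments are separated from a generic harmonic if and only if $|\zeta_l|\le1$ for all $l$.
\end{corollary}
\begin{proof}
Sufficiency follows from Proposition \ref{prop:power}. Let $|\zeta_1|>1$. Divide the minimal characteristic polynomial of the series by $t-\zeta_1$, and let $v$ be the coefficient vector of the quotient, padded with zeros. Then $\bH v$ is a fixed nonzero multiple of $(\zeta_1^i)_{i<L}$. By \eqref{eq:varlow}, $\liminf\nu^2\ge1-|\zeta_1|^{-2}$, and Theorem \ref{th:crit} applies.
\end{proof}

\subsection{The discretization scheme with increasing $T$}

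For $x_n=e^{Tn/N}$ the two schemes of \cite{IN17} correspond to constant $T$ and to $T$ proportional to $N$. We now let $T=T(N)\ge0$ be arbitrary.

\begin{theorem}
\label{th:growth}
Let the harmonic be generic.
\begin{enumerate}
\item The signal $x_n=e^{Tn/N}$ is separated if and only if $T=o(N)$.
\item Let $x_n=f(n/N)$, where $f=f_N$ is real on $[0,1]$, and is analytic and bounded by $e^T$ in the disc $|t-1/2|<1$. Then $\kappa\le C(T+\ln N)^2/N$. In particular, the signal is separated if $T=o(\sqrt N/\ln^{3/2}N)$.
\item The signal $x_n=e^{Tn/N}/(1+n/N)$ is separated if and only if $T=o(\sqrt N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The matrix $\bH$ has rank one and its singular value is at least $2\tau$. So $\ell_{L-1}$ equals $(\sum_{i<L}e^{-2Ti/N})^{-1}$ up to a factor from $[4/5,1]$, and $\ell_0\le\ell_{L-1}$. The second block is similar. Thus $\nu^2\asymp\min(1,(1+T)/N)$, and we apply Theorem \ref{th:crit}.

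2) For some $d\le C(T+\ln N)$ the Taylor polynomial of $f$ at $1/2$ of degree less than $d$ differs from $f$ by at most $1/N$ on $[0,1]$. Since $\kappa\le1$, we may assume $d^2\le\alpha N/2$. Let $\bP$ be the orthogonal projector of $\mathbb R^L$ on the polynomials of degree less than $d$, and let $m$ be $0$ or $L-1$. The end values of the discrete Chebyshev polynomials \cite[sect.~2.8]{Szego75} give
\begin{gather*}
\bP_{mm}=\sum_{k<d}\frac{2k+1}L\prod_{j=1}^k\frac{L-j}{L+j}\le\frac{d^2}L\le\frac12 .
\end{gather*}
Let $q$ be the $m$th column of $\bI-\bP$ divided by $1-\bP_{mm}$. Then $q_m=1$ and $\|q\|^2-1\le2d^2/L$. Also $\|\bH\tp q\|\le C$, because $q$ is orthogonal to the polynomials. The second block is treated in the same way. By \eqref{eq:varup}, $\nu^2(\mathrm F_N/t)\le Cd^2/N+C\min(1,(Nt)^{-2})$. Integration over $t$ gives the bound for $\kappa$, and Theorem \ref{th:upper} gives separation.

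3) Here $\bH_{ij}=Ne^{T(i+j)/N}/(N+i+j)$. We first check the hypothesis of Theorem \ref{th:crit} by a displacement argument, as in \cite{BT17}. Put $\bY_1=\operatorname{diag}(N+K/2+i)$ and $\bY_2=\operatorname{diag}(j-K/2)$. The matrix $\bH+\bY_1^{-1}\bH\bY_2$ has rank one, and $\|\bY_1^{-1}\|\,\|\bY_2\|\le1/2$. So each singular value of $\bH$ is at most half of the preceding one, and at most three of them lie in $[\tau/2,3\tau]$.

If $T=o(\sqrt N)$, then $\nu^2\le\kappa\to0$ by part 2, since $|e^{Tt}/(1+t)|\le2e^{3T/2}$ in the disc. It remains to show that $\nu$ does not tend to zero if $T\ge b\sqrt N$ along a subsequence, $b>0$.

Put $d=\lfloor\epsilon\sqrt N\rfloor$ with a small $\epsilon\le b/2$, $\rho=e^{-d/N}$ and $\beta=1-\rho^{2d}$. Then $\beta\to1-e^{-2\epsilon^2}>0$. Consider the expansion
\begin{gather*}
1-\rho^d\Big(\frac{\rho-t}{1-\rho t}\Big)^d=\sum_{k\ge0}\rho^kp(k)\,t^k .
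\end{gather*}
The left-hand side vanishes at infinity, and its only pole is $1/\rho$, of order $d$. So $p$ is a polynomial of degree less than $d$. The fraction has modulus one on the unit circle. Setting $t=0$ and using Parseval's identity, we get
\begin{gather}
\label{eq:p}
p(0)=\beta,\qquad\sum_{k\ge0}\rho^{2k}p(k)^2=\beta .
\end{gather}
In particular, $|p(k)|\le e^{2d}$ for integers $0\le k\le2N$.

Let $j_l=l\lfloor K/d\rfloor$ for $0\le l<d$, and let $Q(i)=\prod_l(N+i+j_l)$. Define
\begin{gather*}
u_i=e^{-T(L-1-i)/N}\,p(L-1-i)\,\frac{Q(L-1)}{Q(i)},\qquad0\le i<L .
\end{gather*}
The expansion into partial fractions shows that $u=\bH v$, where $v$ is supported by the points $j_l$ and
\begin{gather*}
v_{j_l}=e^{-T(L-1+j_l)/N}\ \frac{Q(L-1)\,p(L-1+N+j_l)}{N\,Q'(-N-j_l)}\,.
\end{gather*}
We have $Q(L-1)\le(2N)^d$ and $|Q'(-N-j_l)|=\lfloor K/d\rfloor^{d-1}\,l!\,(d-1-l)!\ge(cN)^{d-1}$. Hence $|v_{j_l}|\le C^de^{-T(L-1)/N}$, and $\tau\|v\|\to0$ if $\epsilon$ is small enough in terms of $\alpha$ and $b$.

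With $k=L-1-i$ we have $Q(L-1)/Q(i)\le e^{dk/N}$. As $T\ge2d$, this gives $|u_i|\le\rho^k|p(k)|$. By \eqref{eq:p}, $\|u\|^2\le\beta$ and $u_{L-1}=\beta$. Now \eqref{eq:varlow} yields $\nu^2\ge\beta^2/(\beta+o(1))$, which is bounded away from zero.
\end{proof}

\begin{remark}
The signals of parts 1 and 3 differ by a smooth factor lying between $1/2$ and $1$. This factor lowers the critical value of $T$ from $N$ to $\sqrt N$. The scale $\sqrt N$ is also the degree beyond which polynomial approximation from $N$ equidistant samples becomes unstable near the ends of the interval, see \cite{PTK11}.
\end{remark}

\end{document}
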